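\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Gam}{\operatorname{Gamma}}

\title{An Elementary Proof of the Smoothed Halting Time Bounds\\ for the Conjugate Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Menon and Trogdon (2016) bounded all moments of the halting time of the conjugate gradient algorithm, in exact arithmetic, for a positive semi-definite matrix of norm at most one perturbed by an $N\times N$ Laguerre unitary matrix with parameter $\alpha=\lfloor\sqrt{4c}N^\gamma\rfloor$, $0<\gamma\le 1/2$. We give a short proof of these bounds, with the same constants, for all $0<\gamma<1$. Kernel asymptotics and Fredholm determinants are replaced by Minkowski's inequality, applied to a one-step recursion in the bidiagonal model. Their theorem also contains an estimate for the ratio of two successive residuals. We show that this estimate is false as stated when the perturbation is small. We prove it for the geometric mean of sufficiently many ratios and, with a larger constant, for each single ratio in the weighted norm.
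\end{abstract}

\section{Introduction}

The classical convergence theory of the conjugate gradient algorithm gives no uniform rate over matrices that may be arbitrarily close to singular. Smoothed analysis, due to Spielman and Teng~\cite{ST}, asks what happens once a little noise is added to the worst input. Menon and Trogdon~\cite{MT} answered this question for noise drawn from the Laguerre unitary ensemble (LUE), in a regime where the underlying Gaussian matrix is nearly square. The difficulty there is to control the smallest eigenvalue of the noise, with its exact leading constant and with enough integrability to take moments.

In this paper we obtain that control from the moments of the gamma distribution. This gives a short proof of the two halting time estimates in \cite[Theorem~1.1]{MT}. The third estimate of that theorem cannot be proved as it stands: we give a counterexample and prove corrected forms. We first fix notation and recall earlier work, and then state the results.

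\subsection{The conjugate gradient algorithm}

Let $M$ be an $N\times N$ Hermitian positive definite matrix, let $b\in\mathbb C^N$ be a unit vector, and put $\|u\|_{w^{-1}}^2=u^*M^{-1}u$. Started from $x_0=0$ and run in exact arithmetic, the algorithm~\cite{HS} produces the vector $x_k$ in $\mathcal K_k=\operatorname{span}\{b,Mb,\dots,M^{k-1}b\}$ whose residual $r_k=b-Mx_k$ has the least $w^{-1}$ norm. Equivalently, $r_k\perp\mathcal K_k$. Write
\[
\kappa=\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)},\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
The only result we quote is the textbook Chebyshev estimate \cite[Theorem~3.1.1]{Gr}, \cite[Theorem~38.5]{TB},
\begin{equation}\label{cheb}
\|r_k\|_{w^{-1}}\le 2\theta^k\|r_0\|_{w^{-1}},\qquad \|r_k\|_{\ell^2}\le 2\sqrt\kappa\,\theta^k\|r_0\|_{\ell^2}.
\end{equation}
The second inequality follows from the first by comparing the two norms. As in~\cite{MT}, the halting times are
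\begin{align*}
\tau_\epsilon(M,b)&=\min\{k\ge0\colon \|r_{k+1}\|_{\ell^2}\le\epsilon\|r_0\|_{\ell^2}\},\\
\tau_{w,\epsilon}(M,b)&=\min\{k\ge0\colon \|r_{k+1}\|_{w^{-1}}\le\epsilon\|r_0\|_{w^{-1}}\}.
\end{align*}

\subsection{Smoothed analysis}

Let $X$ be an $N\times(N+\alpha)$ matrix of iid standard complex normal random variables, so that $\E|X_{11}|^2=1$. Set
\begin{equation}\label{model}
W=XX^*,\qquad \nu=4N+2\alpha+2,\qquad H=W/\nu,\qquad M=A+\sigma^2H,
\end{equation}
where $A\ge0$ is deterministic and $\|A\|\le1$. We consider the scaling
\begin{equation}\label{scaling}
\alpha=\big\lfloor\sqrt{4c}\,N^\gamma\big\rfloor,\qquad c>0,\quad 0<\gamma<1.
\end{equation}

The analysis in~\cite{MT} concerns $\gamma\le1/2$. It bounds the tails of the extreme eigenvalues of $H$ through Fredholm determinants, using the Riemann--Hilbert asymptotics of the Laguerre kernel from~\cite{DMT}. For $\gamma<1/2$ the required tail bound, \cite[Lemma~3.4]{MT}, is stated there without proof.

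When $\alpha$ is proportional to $N$ the problem is easier. In that regime Cortild and Cartis~\cite{CC} recently gave a short smoothed analysis for real Wishart noise. They combine \eqref{cheb}, the Cauchy--Schwarz inequality and moment bounds for the extreme singular values (see also~\cite{SKS}), and we organize the reduction in the same way. Their constants depend on the aspect ratio, and the case $\alpha=o(N)$ is not covered.

The usual estimates for the smallest singular value of $X$ do not fill this gap. Gaussian concentration~\cite{DS} locates it to within $O(1)$, whereas its size is about $\alpha/(2\sqrt N)$. The bounds of \cite{CD,RV} have the right order but lose a constant factor. Finer information is available from exact formulas for inverse trace moments~\cite{CMOS}, and from the limit law at the lower edge, established by Li, Valk\'o and Xu~\cite{LVX} whenever $\alpha\to\infty$ and $\alpha=o(N)$. We need neither.

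Our starting point is the bidiagonal model of Silverstein~\cite{Si} and Dumitriu and Edelman~\cite{DE}, which was applied to the conjugate gradient algorithm in~\cite{DT}. Silverstein combined it with Gershgorin's theorem for $\alpha$ proportional to $N$. The idea of inverting the bidiagonal matrix to study small eigenvalues is due to Ram\'{\i}rez and Rider~\cite{RR}. What we add is an $L^p$ estimate for the row and column sums of that inverse.

\subsection{The main result}

Below, $c$, $\gamma$, $\sigma$, $\epsilon$ and $j$ are fixed and $N\to\infty$. Suprema are over all $A\ge0$ with $\|A\|\le1$, error terms are uniform in the unit vector $b$, and $\log_+=\max\{\log,0\}$.

\begin{Theorem}\label{main}
Assume \eqref{model} and \eqref{scaling}, let $\sigma,\epsilon,j>0$, and put $\rho_\sigma=2\sqrt{(1+\sigma^{-2})/c}$.
\begin{enumerate}[$(1)$]
\item \textbf{Halting time with the $\ell^2$ norm:}
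\[
\sup_A\E\big[\tau_\epsilon(M,b)^j\big]\le\frac1{2^j}N^{j(1-\gamma)}\rho_\sigma^j\big(\log(2N^{1-\gamma}\rho_\sigma/\epsilon)\big)^j(1+o(1)).
\]
\item \textbf{Halting time with the weighted norm:}
\[
\sup_A\E\big[\tau_{w,\epsilon}(M,b)^j\big]\le\frac1{2^j}N^{j(1-\gamma)}\rho_\sigma^j\big(\log_+(2/\epsilon)\big)^j(1+o(1)).
\]
\item \textbf{Rate of decay of the residuals:} Let $Z$ be either the convergence factor $\theta$, or the geometric mean $(\|r_k\|/\|r_0\|)^{1/k}$ of the first $k$ successive ratios, in either norm, where $k/(N^{1-\gamma}\log N)\to\infty$. Then
\[
\sup_A\E\big[Z^j\big]\le\left(1-\frac{2}{\rho_\sigma N^{1-\gamma}+1}(1+o(1))\right)^j.
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
Parts (1) and (2) are the corresponding parts of \cite[Theorem~1.1]{MT}, extended to the range $1/2<\gamma<1$ as conjectured in \cite[Remark~1.3]{MT}. The positive part in (2) matters only for $\epsilon>2$, when $\tau_{w,\epsilon}=0$.
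\end{Remark}

Part (3) differs from the published statement, which asserts for both norms that
\begin{equation}\label{single}
\sup_A\E\left[\frac{\|r_{k+1}\|^j}{\|r_k\|^j}\right]\le\left(1-\frac{2}{\rho_\sigma N^{1-\gamma}+1}(1+o(1))\right)^j.
\end{equation}
The argument in~\cite{MT} estimates $\E[\theta^j]$, as we do, and then uses the inequality $\|r_{k+1}\|\le\theta\|r_k\|$ of \cite[Lemma~2.4(3)]{MT}. That inequality does not follow from \eqref{cheb}, and the change in part (3) is unavoidable.

\begin{Theorem}\label{steps}
Assume \eqref{model} and \eqref{scaling}.
\begin{enumerate}[$(1)$]
\item If $0<\sigma\le1/2$, then \eqref{single} is false for $k=0$ and $j=2$, in each of the two norms, whatever the unit vector $b$.
\item For all $\sigma,j>0$, \eqref{single} holds in the $w^{-1}$ norm, uniformly in $0\le k<N$, once $\rho_\sigma$ is replaced by $\tilde\rho_\sigma=8(1+\sigma^{-2})/\sqrt c$.
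\end{enumerate}
\end{Theorem}

Sections~\ref{s:halt} and~\ref{s:lue} contain the whole proof of Theorem~\ref{main}. Theorem~\ref{steps} is proved in Section~\ref{s:steps}.

\section{Estimating the halting time}\label{s:halt}

\subsection{Outline of the proof}

For a random variable $Y$ write $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$. We show first that Theorem~\ref{main} follows from a bound on a single high moment of $\sqrt\kappa$. To obtain this bound we reduce $X$ to a bidiagonal matrix $B$ with independent entries.

On average, the diagonal entries of $B$ exceed the off-diagonal ones in modulus by a margin of at least about $\alpha/(2\sqrt N)$. The entries fluctuate by order one, so for $\gamma\le1/2$ the matrix $B$ is typically not diagonally dominant. However, replacing the entries by their $L^{2p}$ norms only changes the margin to $(\alpha-2p)/\sqrt\nu$. By independence, this dominance in $L^{2p}$ is enough to bound the row and column sums of $B^{-1}$. Taking the maximum of these sums costs a factor $N^{1/p}$. Both losses are negligible when $\log N\ll p\ll\alpha$.

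\subsection{A general sufficient condition}

\begin{Lemma}\label{l:general}
Let $K=K_N$ and $p=p_N$ satisfy $K\to\infty$, $K=o(N)$ and $p/\log N\to\infty$. Let $M$ be a random positive definite matrix, and let $S$ be a random variable with
\[
\sqrt{\kappa}\le S,\qquad \|S\|_{L^p}\le K(1+o(1)).
\]
Then the three estimates of Theorem~\ref{main} hold for $M$, with $K$ in place of $\rho_\sigma N^{1-\gamma}$ and with $k/(K\log N)\to\infty$ in~$(3)$. The error terms depend on $M$ and $b$ only through $\|S\|_{L^p}$.
\end{Lemma}

\begin{proof}
We have $\theta\le(S-1)/(S+1)\le e^{-2/S}$. Hence \eqref{cheb} gives
\[
\tau_{w,\epsilon}\le\frac S2\log_+\frac2\epsilon,\qquad \tau_\epsilon\le\frac S2\log_+\frac{2S}\epsilon,
\]
since in each case the tolerance is met by $r_{k+1}$ when $k$ is the integer part of the right-hand side. Take $N$ so large that $p\ge2\max\{j,1\}$ and $L=\log(2K/\epsilon)>0$. Then (2) follows from $\|S\|_{L^j}\le\|S\|_{L^p}$. For (1), use $\log_+(2S/\epsilon)\le L+S/K$ and $L\to\infty$:
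\[
\|\tau_\epsilon\|_{L^j}\le\|\tau_\epsilon\|_{L^{p/2}}\le\tfrac12\big(L\|S\|_{L^p}+\|S\|_{L^p}^2/K\big)\le\tfrac12KL(1+o(1)).
\]

For (3), each choice of $Z$ satisfies $Z\le(2S)^{1/k}e^{-2/S}$; for $Z=\theta$ take any admissible $k$. Put $K'=N^{1/p}\max\{K,\|S\|_{L^p}\}$, so that $K'\sim K$ and $\E(S/K')^p\le1/N$. Considering the cases $S\le K'$ and $S>K'$ separately, we find
\[
Z^j\le(2K')^{j/k}\big(e^{-2j/K'}+(S/K')^p\big).
\]
Both $k^{-1}\log(2K')$ and $1/N$ are $o(1/K)$. Therefore $\E[Z^j]\le1-(2j/K)(1+o(1))$, which is equivalent to~(3).
\end{proof}

\section{The Laguerre unitary ensemble}\label{s:lue}

Let $\Gam(s)$ denote the law with density $t^{s-1}e^{-t}/\Gamma(s)$ on $(0,\infty)$. It is the law of the squared length of a standard complex normal vector in $\mathbb C^s$. If $G\sim\Gam(s)$ and $p$ is a positive integer, then
\begin{equation}\label{gamma}
\E G^p=s(s+1)\cdots(s+p-1)\le(s+p)^p,\qquad
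\E G^{-p}=\frac1{(s-1)\cdots(s-p)}\le\frac1{(s-p)^p},
\end{equation}
where the second formula requires $p<s$.

\subsection{The bidiagonal model}

We include the standard proof of the following fact~\cite{DE,Si}.

\begin{Lemma}\label{l:bidiag}
Let $\alpha\ge0$. The eigenvalues of $W$ have the same joint law as those of $BB^T$, where
\[
B=\begin{pmatrix}\xi_N&&&\\-\eta_{N-1}&\xi_{N-1}&&\\&\ddots&\ddots&\\&&-\eta_1&\xi_1\end{pmatrix}
\]
and the $\xi_i,\eta_i>0$ are independent, with $\xi_i^2\sim\Gam(\alpha+i)$ and $\eta_i^2\sim\Gam(i)$.
\end{Lemma}

\begin{proof}
Multiply $X$ on the right by a unitary matrix, depending only on the first row, that turns this row into $(\xi_N,0,\dots,0)$. By unitary invariance the other rows are still standard normal and independent of $\xi_N$. Next apply to the last $N-1$ rows a unitary matrix, depending only on their first column, that turns this column into $(-\eta_{N-1},0,\dots,0)^T$. The lower right $(N-1)\times(N-1+\alpha)$ block is now standard normal and independent of $(\xi_N,\eta_{N-1})$. Repeating the procedure on this block leaves the first row and column unchanged, and eventually produces $(B\ \ 0)$.
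\end{proof}

\subsection{Moment bounds}

\begin{Proposition}\label{p:moments}
For all $N\ge1$ and all integers $\alpha$ and $p$ with $1\le p<\alpha/2$,
\[
\|\lambda_{\max}(H)\|_{L^p}\le N^{1/p}\Big(1+\frac{4p}\nu\Big),\qquad
\|\lambda_{\min}(H)^{-1}\|_{L^p}\le N^{1/p}\Big(\frac{\nu}{\alpha-2p}\Big)^2.
\]
\end{Proposition}

\begin{proof}
By Lemma~\ref{l:bidiag} we may take $\lambda_{\max}(H)=\|B\|^2/\nu$ and $\lambda_{\min}(H)^{-1}=\nu\|B^{-1}\|^2$. We will use the inequality $\sqrt s+\sqrt t\le\sqrt{2(s+t)}$ at both edges.

For the largest eigenvalue, $\|B\|\le\max_i\xi_i+\max_i\eta_i$. Bounding a maximum of $2p$th powers by their sum and using \eqref{gamma}, we get
\[
\big\|\,\|B\|\,\big\|_{L^{2p}}\le N^{1/(2p)}\big(\sqrt{N+\alpha+p}+\sqrt{N+p}\big)\le N^{1/(2p)}\sqrt{\nu+4p}.
\]
This is the first estimate.

For the smallest eigenvalue, put $\delta=(\alpha-2p)/\sqrt\nu$. For $1\le i\le N$,
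\begin{equation}\label{margin}
\sqrt{\alpha+i-p}-\sqrt{i+p}=\frac{\alpha-2p}{\sqrt{\alpha+i-p}+\sqrt{i+p}}\ge\delta.
\end{equation}
Label the rows and columns of $B$ by $N,\dots,1$. Forward substitution shows that $B^{-1}$ has nonnegative entries. Its row sums $u_i$ and column sums $v_i$ solve $Bu=\mathbf 1$ and $B^Tv=\mathbf 1$, that is,
\[
u_i=\frac{1+\eta_iu_{i+1}}{\xi_i},\qquad v_i=\frac{1+\eta_{i-1}v_{i-1}}{\xi_i},
\]
with $\eta_N=u_{N+1}=\eta_0=v_0=0$. In each formula the three random variables on the right are independent. Thus, if $\|u_{i+1}\|_{L^{2p}}\le1/\delta$, then Minkowski's inequality, \eqref{gamma} and \eqref{margin} give
\[
\|u_i\|_{L^{2p}}\le\|\xi_i^{-1}\|_{L^{2p}}\big(1+\|\eta_i\|_{L^{2p}}\|u_{i+1}\|_{L^{2p}}\big)
\le\frac{1+\sqrt{i+p}/\delta}{\sqrt{\alpha+i-p}}\le\frac1\delta.
\]
By downward induction, $\|u_i\|_{L^{2p}}\le1/\delta$ for all $i$. Since $\|\eta_{i-1}\|_{L^{2p}}\le\sqrt{i+p}$ as well, the same computation and upward induction give $\|v_i\|_{L^{2p}}\le1/\delta$.

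Finally we apply Schur's test. By the Cauchy--Schwarz inequality,
\[
\|B^{-1}z\|_{\ell^2}^2\le\sum_iu_i\sum_l(B^{-1})_{il}|z_l|^2\le(\max_iu_i)(\max_lv_l)\|z\|_{\ell^2}^2 .
\]
Hence $\|B^{-1}\|^{2p}\le\frac12\sum_i(u_i^{2p}+v_i^{2p})$, and so $\E\|B^{-1}\|^{2p}\le N\delta^{-2p}$. This is the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $\sigma^2H\le M\le I+\sigma^2H$, every admissible $A$ gives
\[
\kappa\le S^2:=\frac{\sigma^{-2}+\lambda_{\max}(H)}{\lambda_{\min}(H)}.
\]
Take $p=\lfloor\sqrt\alpha\rfloor$, so that $p/\log N\to\infty$ and $p/\alpha\to0$. By the Cauchy--Schwarz inequality and Proposition~\ref{p:moments}, for large $N$,
\[
\|S\|_{L^p}\le N^{1/p}\Big(1+\sigma^{-2}+\frac{4p}{\nu}\Big)^{1/2}\frac{\nu}{\alpha-2p}=\rho_\sigma N^{1-\gamma}(1+o(1)),
\]
because $\nu/\alpha\sim2N^{1-\gamma}/\sqrt c$. As $S$ depends on neither $A$ nor $b$, Lemma~\ref{l:general} with $K=\rho_\sigma N^{1-\gamma}$ completes the proof.
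\end{proof}

\section{Successive residuals}\label{s:steps}

This section is not needed for Theorem~\ref{main}. Write $R_k=\|r_{k+1}\|_{w^{-1}}/\|r_k\|_{w^{-1}}$ and $q_k=r_k/\|r_k\|_{\ell^2}$. The space $\mathcal K_{k+1}$ contains $x_k+tr_k$ for every scalar $t$. Minimizing over $t$ gives the steepest descent bound
\begin{equation}\label{descent}
R_k^2\le1-\frac1{(q_k^*Mq_k)(q_k^*M^{-1}q_k)},
\end{equation}
with equality for $k=0$, where $r_1=b-Mb/(b^*Mb)$. We will also use the identity
\begin{equation}\label{variational}
\frac1{q^*M^{-1}q}=\min\{z^*Mz\colon q^*z=1\},
\end{equation}
valid for any positive definite matrix and any $q\neq0$.

\subsection{A counterexample}

\begin{proof}[Proof of Theorem~\ref{steps}(1)]
Choose a unit vector $u\perp b$. Put $v=(b+2u)/\sqrt5$ and $A=vv^*$, so that $b^*Ab=1/5$ and $u^*Ab=2/5$.

\emph{The $\ell^2$ norm.} By the law of large numbers, $b^*Hb\to1/4$ and $u^*Hb\to0$ in probability. Therefore
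\[
\|r_1\|_{\ell^2}\ge|u^*r_1|=\frac{|u^*Mb|}{b^*Mb}\longrightarrow\frac8{4+5\sigma^2}>\frac32
\]
in probability. Thus $\liminf\E\|r_1\|_{\ell^2}^2\ge9/4$, while the right-hand side of \eqref{single} tends to $1$.

\emph{The weighted norm.} The unit vector $v'=(2b-u)/\sqrt5$ is orthogonal to $v$, and $b=(v+2v')/\sqrt5$. Restricting the minimum in \eqref{variational} to $z\perp v$ gives
\[
\frac1{b^*M^{-1}b}\le\frac{5\sigma^2}{4\nu}\,G,\qquad G=\min\big\{\|X^*z\|_{\ell^2}^2\colon v^*z=0,\ (v')^*z=1\big\}.
\]
In an orthonormal basis that begins with $v,v'$, the variable $G$ is the squared distance from the second row of $X$ to the span of the last $N-2$ rows. Hence $G\sim\Gam(\alpha+2)$. Since $b^*Mb\ge1/5$, the case of equality in \eqref{descent} yields
\begin{equation}\label{lower}
\E R_0^2\ge1-\frac{25\sigma^2(\alpha+2)}{4\nu}=1-\frac{25}8\sigma^2\sqrt c\,N^{\gamma-1}(1+o(1)).
\end{equation}
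For $j=2$ the right-hand side of \eqref{single} is
\[
1-\frac{2\sigma}{\sqrt{1+\sigma^2}}\sqrt c\,N^{\gamma-1}(1+o(1)).
\]
This contradicts \eqref{lower} whenever $\sigma\sqrt{1+\sigma^2}<16/25$, and in particular when $\sigma\le1/2$.
\end{proof}

\subsection{An estimate for each step}

The next lemma is a form of the fact that a Wishart matrix remains Wishart, after taking a Schur complement, under adaptive matrix-vector queries. This idea is due to Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW}.

\begin{Lemma}\label{l:adaptive}
Let $\alpha\ge0$ and $k<N$. Suppose that $q_0,\dots,q_k$ are orthonormal, that $q_0$ is deterministic, and that each $q_i$ is a measurable function of $Wq_0,\dots,Wq_{i-1}$. Then $1/(q_k^*W^{-1}q_k)\sim\Gam(\alpha+1)$.
\end{Lemma}

\begin{proof}
We use induction on $k$, for all $N$ at once. By unitary invariance we may take $q_0=e_1$. Let $x$ be the first row of $X$ and $Y$ the matrix of the other rows. For $k=0$, \eqref{variational} identifies the quantity as the squared distance from $x$ to the row space of $Y$, which has codimension $\alpha+1$.

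For $k\ge1$, put $P=I-x^*x/(xx^*)$ and $W'=YPY^*$. This is the Schur complement of $W_{11}$ in $W$, so for $q\perp e_1$,
\[
q^*W^{-1}q=q^*(W')^{-1}q,\qquad Wq=W'q+\frac{(We_1)^*q}{W_{11}}\,We_1,
\]
where $W'$ acts on $e_1^\perp$. Given $x$, the Gaussian matrices $YP$ and $Yx^*$ are independent, and $P$ has rank $N-1+\alpha$. Hence $W'$ is an LUE matrix of size $N-1$ with the same $\alpha$, independent of $We_1$. Conditionally on $We_1$, the vectors $q_1,\dots,q_k$ satisfy the hypothesis of the lemma for $W'$, and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{steps}(2)]
The determinant of $(b,Mb,\dots,M^{N-1}b)$ is a polynomial in the real and imaginary parts of $X$. It is not identically zero, because $M$ ranges over an open set of Hermitian matrices and those with cyclic vector $b$ are dense. Thus $r_0,\dots,r_{N-1}$ are almost surely nonzero.

The normalized residuals $q_0,\dots,q_{i-1}$ form an orthonormal basis of $\mathcal K_i$. The condition $r_i\perp\mathcal K_i$ determines $r_i$ from this basis and the vectors $Mq_l=Aq_l+\sigma^2Wq_l/\nu$, $l<i$. So Lemma~\ref{l:adaptive} applies, and $G=1/(q_k^*W^{-1}q_k)\sim\Gam(\alpha+1)$. From \eqref{descent} and $\sigma^2H\le M\le I+\sigma^2H$ we obtain
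\[
R_k^2\le1-\frac1T,\qquad T=\frac{\nu\,(\sigma^{-2}+\lambda_{\max}(H))}{G}.
\]
Take $p=\lfloor\sqrt\alpha\rfloor$ again. By the Cauchy--Schwarz inequality, \eqref{gamma} and Proposition~\ref{p:moments},
\[
N^{2/p}\|T\|_{L^{p/2}}\le T_0:=N^{3/p}\Big(1+\sigma^{-2}+\frac{4p}\nu\Big)\frac{\nu}{\alpha+1-p}\sim\frac14\tilde\rho_\sigma N^{1-\gamma}.
\]
Markov's inequality gives $\mathbb P(T>T_0)\le1/N$. Since $R_k\le1$,
\[
\E R_k^j\le\Big(1-\frac1{T_0}\Big)^{j/2}+\frac1N=1-\frac{2j}{\tilde\rho_\sigma N^{1-\gamma}}(1+o(1)),
\]
uniformly in $k$, $A$ and $b$. This is the stated bound.
\end{proof}

\begin{Remark}
By \eqref{lower}, a constant that can replace $\rho_\sigma$ in \eqref{single} for the weighted norm, with $k=0$ and $j=2$, must be at least $32/(25\sigma^2\sqrt c)$. Thus for $\sigma\le1$ the constant $\tilde\rho_\sigma$ is optimal to within a factor of $13$.
\end{Remark}

\end{document}
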